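# The Riemannian Proximal Sampler with Unlimited Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, one iteration of the ideal proximal sampler returns the target as the step size tends to infinity. We ask what an unlimited step size achieves on a $d$-dimensional manifold with Ricci curvature at least $-K$, for a target with log-Sobolev constant $\alpha$. The Riemannian Proximal Sampler converges to a Gibbs sampler between the manifold and its Poisson boundary. This limit is exact in one iteration if and only if all bounded harmonic functions are constant. In general it contracts the Kullback-Leibler divergence by $(1+\frac{d}{d-1}\frac{\alpha}{K})^{-2}$ per iteration, and the constant $\frac d{d-1}$ is optimal. Our main result extends the obstruction to every algorithm. On hyperbolic space of any dimension, sampling from initial divergence $K/\alpha$ requires $\Omega(K/\alpha)$ queries, even if the heat-kernel oracle may be called with arbitrary centers and step sizes and the density may be evaluated exactly. The Riemannian Proximal Sampler matches this bound up to a logarithm. A lower bound of order $1/\alpha$ also holds on every symmetric space of noncompact type and on the positive definite matrices.

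## 1 Introduction

We study sampling from a probability measure $\pi\propto e^{-f}$ on a Riemannian manifold $M$ with heat kernel $\nu$. The Riemannian Proximal Sampler of Guan, Balasubramanian and Ma (2025) alternates between two oracles. The Manifold Brownian Increment (MBI) oracle draws $y\sim\nu(\eta,x,\cdot)$. The Riemannian Heat-Kernel (RHK) oracle then draws a new point from the law proportional to $\nu(\eta,x,y)\,\pi(dx)$. If $\operatorname{Ric}\ge -K$ and $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$, their Theorem 6 bounds the Kullback-Leibler (KL) divergence of the $k$-th iterate by

$$H_\pi(\rho_k)\le\Big(1+\alpha\,\frac{1-e^{-K\eta}}{K}\Big)^{-2k}H_\pi(\rho_0).\tag{1}$$

For $K=0$ the factor is $(1+\alpha\eta)^{-2k}$, the rate proved by Chen et al. (2022) for the Euclidean sampler of Lee, Shen and Tian (2021). A single oracle call with large $\eta$ then suffices, and only the cost of implementing the oracle limits the step size. For $K>0$, however, (1) essentially stops improving at $\eta\approx1/K$. It asks for about $K/\alpha$ calls even if arbitrarily long steps are available.

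Existing lower bounds do not say whether this plateau is real. Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) showed that negative curvature obstructs acceleration in first-order optimization. Chewi et al. (2023) and Zhou and Suzuki (2026) study the query complexity of Euclidean sampling. These works concern oracles that inspect $f$ near one point. An RHK call depends on all of $f$, and its counterpart in optimization, an exact proximal step with $\eta\to\infty$, finds the minimum on any manifold. This leads us to ask:

<p align="center"><i>How much can a long step achieve on a curved manifold?</i></p>

Theorem 3 identifies the limit of the sampler as $\eta\to\infty$ and shows that it is exact precisely on Liouville manifolds. Theorem 5 replaces $K$ in the limit of (1) by the optimal value $\frac{d-1}{d}K$. Theorem 8 shows that no other use of the oracle removes the plateau. We know of no earlier lower bound for the RHK oracle.

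| Manifold | Source | Setting | Result |
|---|---|---|---|
| Liouville | Theorem 3 | Sampler, $\eta\to\infty$ | One iteration |
| $\operatorname{Ric}\ge-K$ | Theorem 5 | Sampler, $\eta\to\infty$ | KL factor $(1+\frac d{d-1}\frac\alpha K)^{-2}$ |
| Hyperbolic, any $d$ | Theorem 8 | Any algorithm | $\Omega(K/\alpha)$ queries |
| Noncompact type | Theorem 8 | Any algorithm | $\Omega_M(1/\alpha)$ queries |

*Table 1: Main results. The lower bounds are stated for initial divergence $K/\alpha$ and constant total variation error.*

## 2 Preliminaries

Throughout, $M$ is complete and connected, has dimension $d\ge2$, and satisfies $\operatorname{Ric}\ge-K$ with $K>0$. We put $h=d-1$. We write $H_\pi(\rho)=\int\log\frac{d\rho}{d\pi}\,d\rho$ and $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Unless stated otherwise, the target $\pi$ is any Borel probability measure.

**Definition 1 (LSI).** The measure $\pi$ satisfies $\alpha$-LSI if
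$$\operatorname{Ent}_\pi(g)\le\frac1{2\alpha}\int\frac{|\nabla g|^2}{g}\,d\pi$$
for all smooth Lipschitz $g$ with $0<\inf g\le\sup g<\infty$.

### 2.1 Brownian Motion and Harmonic Functions

Let $(B_t)$ be Brownian motion, with generator $\frac12\Delta$, semigroup $P_t$ and density $\nu(t,x,y)$. The Ricci bound prevents explosion. Its law is $\mathbb P_x$ when $B_0=x$ and $\mathbb P_\pi$ when $B_0\sim\pi$. Set
$$\mathcal F_\eta=\sigma(B_t:t\ge\eta),\qquad\mathcal F_\infty=\bigcap_\eta\mathcal F_\eta .$$
A *tail variable* is an $\mathcal F_\infty$-measurable function. The manifold is *Liouville* if all bounded harmonic functions on it are constant. Manifolds with nonnegative Ricci curvature are Liouville (Yau, 1975), and hyperbolic spaces are not.

### 2.2 Queries

**Definition 2 (Query algorithm).** A $k$-query algorithm makes at most $k$ adaptively chosen queries and then outputs a point of $M$. There are two kinds of query.

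1. An *RHK query* $(y,\eta)\in M\times(0,\infty)$ returns a fresh sample from the law proportional to $\nu(\eta,x,y)\,\pi(dx)$.
2. A *local query* $y\in M$ returns the germ at $y$ of the density of $\pi$, and hence all its derivatives at $y$.

Computation and randomness, including MBI calls, are free.

## 3 The Sampler at Infinite Step Size

By the Markov property, conditioning $B_0$ on $B_\eta$ is the same as conditioning it on $\mathcal F_\eta$. The sampler can therefore be written in a form that also makes sense for $\eta=\infty$.

> **Algorithm 1: Riemannian Proximal Sampler with $\eta\in(0,\infty]$**
>
> For $k=0,1,2,\dots$
>
> **Step 1.** Draw a Brownian path from $x_k$.
>
> **Step 2.** Draw $x_{k+1}$ from $\mathbb P_\pi(B_0\in\cdot\mid\mathcal F_\eta)$, evaluated on that path.

Let $\rho_k^\eta$ be the law of $x_k$, where $\rho_0\ll\pi$. The following theorem is proved in Appendix A.

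**Theorem 3.**

1. *As $\eta\to\infty$, $\rho_k^\eta\to\rho_k^\infty$ in total variation. If $H_\pi(\rho_0)<\infty$, then also $H_\pi(\rho_k^\eta)\to H_\pi(\rho_k^\infty)$.*
2. *If $M$ is Liouville, then $\rho_1^\infty=\pi$.*
3. *If $M$ is not Liouville and $\pi$ has full support, there are $\lambda>0$ and $\rho_0\ne\pi$, with $d\rho_0/d\pi$ bounded, such that $\chi^2(\rho_k^\eta\|\pi)\ge\lambda^{2k}\chi^2(\rho_0\|\pi)$ for all $k$ and all $\eta\in(0,\infty]$.*

The proof uses the classical identification of $\mathcal F_\infty$ with the Poisson boundary (Derriennic, 1976; Kaimanovich, 1986).

**Example 4.** In the Poincaré ball, bounded harmonic functions are Poisson integrals. Hence $\mathcal F_\infty$ is generated, up to null sets, by the exit point $\xi\in S^{d-1}$. For $\eta=\infty$, Step 1 amounts to following a uniformly random geodesic ray from $x_k$ to its endpoint $\xi$. Step 2 samples from the density
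$$\propto e^{-f(x)}\Big(\frac{1-|x|^2}{|x-\xi|^2}\Big)^{d-1}$$
with respect to hyperbolic volume. The logarithm of the second factor has gradient of norm $d-1$ everywhere, so this factor does not disappear in the limit.

## 4 Sharp Convergence Rate

The results of this section are proved in Appendix B.

**Theorem 5.** *If $\pi$ satisfies $\alpha$-LSI and $H_\pi(\rho_0)<\infty$, then*
$$\lim_{\eta\to\infty}H_\pi(\rho_k^\eta)\le\Big(1+\frac d{d-1}\,\frac\alpha K\Big)^{-2k}H_\pi(\rho_0).$$
*On hyperbolic space with $\operatorname{Ric}=-K$, no constant larger than $\frac d{d-1}$ is valid for all $\alpha$. No constant larger than $\frac d{d-1}+\frac2{3(d-1)^2}$ is valid for even one value of $\alpha$.*

The geometric input bounds how much the tail of a Brownian path reveals about its starting point.

**Proposition 6.** *Let $\sigma^2=\frac{d-1}{d}K$. For a bounded tail variable $F\ge0$, the function $u(x)=\mathbb E_xF$ satisfies*
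$$|\nabla u(x)|^2\le\sigma^2\operatorname{Var}_x(F),\qquad|\nabla u(x)|^2\le2\sigma^2u(x)\operatorname{Ent}_x(F).$$
*The first inequality is an equality for some $x$ and some $F$ with $\operatorname{Var}_x(F)>0$ if and only if $M$ is hyperbolic space with $\operatorname{Ric}=-K$.*

On hyperbolic space, $\sigma^2$ is the known Fisher information of the Poisson kernel (Itoh and Shishido, 2008). The proposition says that no other manifold with the same Ricci bound reaches this value, even at one point and in one direction. The next lemma converts such a bound into a rate.

**Lemma 7.** *Let $Q$ be a Markov kernel from $M$ to a measurable space. Suppose that, for every bounded measurable $F$ with $\inf F>0$, the function $QF$ is smooth and*
$$|\nabla QF(x)|^2\le2\sigma^2\,QF(x)\operatorname{Ent}_{Q_x}(F).\tag{2}$$
*If $\pi$ satisfies $\alpha$-LSI, then each of the two steps of the Gibbs sampler for $\pi(dx)Q_x(dy)$ contracts KL divergence by the factor $(1+\alpha/\sigma^2)^{-1}$.*

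For the forward step we adapt the Hamilton-Jacobi argument of Bobkov, Gentil and Ledoux (2001). See also arXiv:2612.17706 for a treatment of the Euclidean sampler through hypercontractivity.

For $Q=P_\eta$, inequality (2) holds with $\sigma^2=K/(1-e^{-K\eta})$ (Bakry, Gentil and Ledoux, 2014, Theorem 5.5.2). Lemma 7 thus recovers (1), including for targets whose density vanishes somewhere.

## 5 A Lower Bound for All Algorithms

An algorithm need not choose its query centers by Brownian motion. It may vary the step size, extrapolate from earlier samples, or query far from the target. Our main result covers all of these strategies.

**Theorem 8.** *There is a universal $c>0$ with the following property. Let $M$ be hyperbolic space of dimension $d\ge2$ with $\operatorname{Ric}=-K$, and let $\alpha>0$ and $L\ge1$. There are a law $\rho_0$ and a family of $\alpha$-LSI targets with $C^\infty$ compactly supported densities, each satisfying $\rho_0\le e^L\pi$, such that any $k$-query algorithm with total variation error at most $1/5$ on every member has*
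$$k+1\ge c\,\min\Big\{\frac K\alpha,\ \sqrt{\frac{LK}{\alpha}}\Big\}.$$
*The same holds, with $c$ depending on $M$ and $K$, when $M$ is a symmetric space of noncompact type or its product with a Euclidean space. This includes the positive definite $m\times m$ matrices for $m\ge2$.*

By (1) and Pinsker's inequality, the sampler with $\eta=1/K$ reaches error $\varepsilon$ from $\rho_0$ in $O((1+K/\alpha)\log(L/\varepsilon))$ calls. For $L=K/\alpha$ and constant $\varepsilon$, it is therefore optimal up to one logarithmic factor.

The proof rests on the following property. A *geodesic random walk* with step $\ell$ moves from $x_{j-1}$ to $x_j$ along a geodesic segment of length $\ell$ in a uniformly random direction. Let $V_j$ be the closed $r$-neighborhood of the $j$-th segment.

**Definition 9 (Escape).** Let $0<r\le\ell\le1$, $A\ge1$ and $0<\beta\le1$. We say that $M$ has the $(\ell,r,A,\beta)$-*escape property* if, for all $x_0,y\in M$, $\eta>0$ and $j\ge1$, with probability at least $1-Ae^{-\beta j}$,
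$$\sup_{z\in V_j}\nu(\eta,z,y)\le e^{-2\beta j}\inf_{z\in B(x_0,r)}\nu(\eta,z,y).\tag{3}$$

The constants are not allowed to depend on $y$ or $\eta$.

**Proposition 10.** *Let $M$ be simply connected and homogeneous, with sectional curvatures in $[-1,0]$ and the $(\ell,r,A,\beta)$-escape property. Then the conclusion of Theorem 8 holds with $K$ replaced by $\ell^{-2}$ and with $c=c(A,\beta)$.*

**Proposition 11.** *Hyperbolic space of curvature $-1$ has the $(h^{-1/2},h^{-1},7,\frac1{60})$-escape property. Every symmetric space of noncompact type has the $(1,1,A,\beta)$-escape property for some $A$ and $\beta$.*

**Sketch of proof.** We hide the target along a random walk, as Aldous (1983) did for local search. Its mass grows along the walk fast enough to give the LSI, but more slowly than the heat kernel decays in (3). A query then tends to uncover only a bounded number of new steps. On hyperbolic space, (3) holds because the heat kernel at every time decays at least as fast as one fixed eigenfunction. Complete proofs are in Appendices C and D.

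**Remark.** If only RHK queries are allowed, the hard targets can be given positive densities, with tolerance $1/6$ in place of $1/5$. See the end of Appendix C.

## 6 Conclusion

Long steps make the Riemannian Proximal Sampler exact only on Liouville manifolds. On hyperbolic space, $K/\alpha$ acts as a condition number for every algorithm built on the RHK oracle.

Three questions remain open: (i) the complexity from a warm start, where Theorem 8 gives only $\sqrt{K/\alpha}$; (ii) the dependence of the lower bound on the rank of a symmetric space; and (iii) whether hyperbolic space is also extremal for (2) at each finite step size.

## Appendix A. Proof of Theorem 3

**Lemma 12.** *If $F$ is a bounded tail variable, then $u(x)=\mathbb E_xF$ is harmonic, and $F=\lim_t u(B_t)$ almost surely.*

**Proof.** Write $F=F_t((B_{t+s})_{s\ge0})$ and $u_t(x)=\mathbb E_xF_t$. The Markov property gives $u_t=P_su_{t+s}$. By the Harnack inequality of Li and Yau (1986), there is $C=C(d,K)$ with $\nu(2-\delta,x,y)\le C\nu(2,x,y)$ for all $x,y$ and $0<\delta\le1$.

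Fix $\delta$. Let $m=\sup_{t,x}(u_{t+\delta}-u_t)(x)$ and $z_t=m-u_{t+\delta}+u_t\ge0$. Then
$$z_{t+\delta}=P_{2-\delta}z_{t+2}\le CP_2z_{t+2}=Cz_t .$$
Telescoping gives $jm\le2\|F\|_\infty+(1+C+\dots+C^{j-1})z_t(x)$. Since $\inf_{t,x}z_t(x)=0$ and $j$ is arbitrary, $m\le0$.

The same argument applies to $-F$, so $u_t$ does not depend on $t$. Thus $P_su=u$, and $u$ is harmonic. Finally, $u(B_t)=\mathbb E[F\mid B_s,\,s\le t]\to F$. ∎

**Proof of Theorem 3.** Under $\mathbb P_\pi$, define
$$T_\eta g(B_0)=\mathbb E\big[\,\mathbb E[g(B_0)\mid\mathcal F_\eta]\mid B_0\big].$$
This Markov operator is self-adjoint and positive semidefinite on $L^2(\pi)$, and it is a contraction on $L^1(\pi)$. If $\rho_0=g\pi$, then $\rho_k^\eta=(T_\eta^kg)\pi$.

1. Reverse martingale convergence gives $T_\eta\to T_\infty$ strongly on $L^1(\pi)$, and hence $T_\eta^k\to T_\infty^k$ strongly. For $\phi(t)=t\log t-t+1$, Jensen's inequality gives $0\le\phi(T_\eta^kg)\le T_\eta^k\phi(g)$. The right side converges in $L^1$, so the entropies converge by generalized dominated convergence.

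2. By Lemma 12, $\mathbb E_xF$ is constant for every bounded tail variable. So $B_0$ is independent of $\mathcal F_\infty$, and $T_\infty g=1$.

3. Let $F\neq0$ be a centered tail variable in $L^2$, and let $u(B_0)=\mathbb E[F\mid B_0]$. By Cauchy-Schwarz,
$$\langle T_\eta u,u\rangle=\big\|\mathbb E[u(B_0)\mid\mathcal F_\eta]\big\|_2^2\ge\frac{\mathbb E[u(B_0)F]^2}{\mathbb EF^2}=\lambda\|u\|_2^2,\qquad\lambda:=\frac{\|u\|_2^2}{\mathbb EF^2}.\tag{4}$$
The spectral theorem and Jensen's inequality give $\|T_\eta^ku\|_2\ge\lambda^k\|u\|_2$. Now take a nonconstant bounded harmonic $u$ with $\int u\,d\pi=0$, and set $F=\lim_tu(B_t)$. Full support gives $\lambda>0$, and we take $g=1+\delta u$ with $\delta>0$ small. ∎

## Appendix B. Proof of Theorem 5

Rescale the metric so that $K=h$. Then $\sigma^2=h^2/d$ in Proposition 6.

### B.1 A Gradient Comparison

Let $\Phi$ be the distribution function on $\mathbb R$ whose density is proportional to $\cosh^{-h}$. The following lemma belongs to a known family of estimates. See Kröger (1992) and Andrews and Xiong (2019) for one-dimensional gradient comparisons, Burgeth (1992) for hyperbolic space, and Li and Wang (2002) for positive harmonic functions. We prove the form we need, with its equality case.

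**Lemma 13.** *If $u:M\to(0,1)$ is harmonic and $w=\Phi^{-1}(u)$, then $|\nabla w|\le1$. If equality holds at some point, then $v=\sinh w$ satisfies $\operatorname{Hess}v=v\operatorname{Id}$ on $M$.*

**Proof.** Put $G=|\nabla w|^2$. Since $\Phi''=-h\tanh\cdot\,\Phi'$, we have $\Delta w=hG\tanh w$. Where $G>0$, the entry of the Hessian in the direction of $\nabla w$ is $w_{11}=\langle\nabla w,\nabla G\rangle/(2G)$. Cauchy-Schwarz on the other $h$ diagonal entries gives
$$|\operatorname{Hess}w|^2\ge\frac{(\Delta w-w_{11})^2}{h}\ge hG^2\tanh^2w-\tanh w\,\langle\nabla w,\nabla G\rangle.\tag{5}$$
Also,
$$\langle\nabla w,\nabla\Delta w\rangle=hG^2\operatorname{sech}^2w+h\tanh w\,\langle\nabla w,\nabla G\rangle .$$
Bochner's formula therefore yields
$$\tfrac12\Delta G\ge hG(G-1)+(h-1)\tanh w\,\langle\nabla w,\nabla G\rangle.\tag{6}$$
This also holds at zeros of $G$, since they are minima.

Apply the Omori-Yau maximum principle (Yau, 1975) to the bounded function $\Psi=-(1+G)^{-1/2}$. It gives a sequence of points along which $G\to\sup G\in[0,\infty]$, $|\nabla\Psi|\to0$ and $\limsup\Delta\Psi\le0$. Direct computation gives
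$$\frac{\Delta G}{2(1+G)^2}=\frac{\Delta\Psi}{\sqrt{1+G}}+3|\nabla\Psi|^2,\qquad\frac{|\nabla w||\nabla G|}{(1+G)^2}\le2|\nabla\Psi|.$$
Dividing (6) by $(1+G)^2$ shows that $\limsup G(G-1)/(1+G)^2\le0$ along the sequence. Hence $\sup G\le1$.

If $G=1$ somewhere, then (6) and the strong maximum principle give $G\equiv1$. Both sides of (6) then vanish, so (5) is an equality. This forces $\operatorname{Hess}w=\tanh w\,(\operatorname{Id}-\nabla w\otimes\nabla w)$, which gives the equation for $\sinh w$. ∎

### B.2 Proof of Proposition 6

Let $N$ have distribution function $\Phi$, and put $S=h\tanh N$. The density of $\tanh N$ is proportional to $(1-\theta^2)^{(d-3)/2}$, which is the density of a coordinate $\theta_1$ of a uniform point on $S^{d-1}$. We have $\mathbb E\theta_1^2=1/d$ and $\mathbb E\theta_1^{2j}\le(2j-1)!!/d^j$. Hence
$$\mathbb ES=0,\qquad\mathbb ES^2=\sigma^2,\qquad\mathbb Ee^{sS}\le e^{s^2\sigma^2/2}.$$
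Moreover, $\mathbb P(N>-w)=\Phi(w)$ and $\mathbb E[S\,1_{N>-w}]=\Phi'(w)$ for $w\in\mathbb R$.

Fix $x$. Let $F^*$ be a nondecreasing function of $N$ with the law that $F$ has under $\mathbb P_x$. The functions $u_t=\mathbb P_\cdot(F>t)$ are harmonic by Lemma 12, and each is constant or takes values in $(0,1)$. The event $\{F^*>t\}$ is an upper half-line for $N$, of probability $u_t(x)$. So Lemma 13 gives $|\nabla u_t(x)|\le\mathbb E[S\,1_{F^*>t}]$. These gradients are uniformly bounded, and integrating in $t$ gives
$$|\nabla u(x)|\le\int_0^\infty|\nabla u_t(x)|\,dt\le\mathbb E[SF^*].\tag{7}$$
Cauchy-Schwarz gives the variance bound. For the entropy bound, optimize over $s>0$ in the Gibbs variational inequality
$$s\,\mathbb E[SF^*]\le\operatorname{Ent}_x(F)+u(x)\,s^2\sigma^2/2.$$

Suppose now that the variance bound is an equality and $\operatorname{Var}_x(F)>0$. Then $F^*$ is an increasing affine function of $S$. Thus $u_t(x)$ decreases strictly from $1$ to $0$ on an interval of $t$. Equality in (7) gives a unit vector $e$ such that $w_t=\Phi^{-1}(u_t)$ has $\nabla w_t(x)=e$ for almost every $t$ in this interval.

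Choose two such values of $t$. Lemma 13 gives two solutions of $\operatorname{Hess}v=v\operatorname{Id}$ whose values and gradients at $x$ are $(\sinh s_i,\ e\cosh s_i)$, with $s_1\ne s_2$. A linear combination has $v(x)=1$ and $\nabla v(x)=0$. A complete manifold carrying a nonzero solution with a critical point is hyperbolic space of curvature $-1$ (Tashiro, 1965).

Conversely, in Example 4 take $F=1+\xi_1$ and let $o$ be the origin. The logarithmic gradient of the Poisson kernel at $o$ has norm $h$ and points toward $\xi$. So $|\nabla u(o)|=h/d$ and $\operatorname{Var}_o(F)=1/d$, which gives equality. ∎

### B.3 Proof of Lemma 7

Put $\vartheta=(1+\alpha/\sigma^2)^{-1}$.

**The forward step.** Let $\psi$ be bounded and measurable. For $0<p\le1$, set $U_p=\frac1p\log Qe^{p\psi}$. By (2),
$$\partial_pU_p=\frac{\operatorname{Ent}_{Q_x}(e^{p\psi})}{p^2\,Qe^{p\psi}}\ge\frac{|\nabla U_p|^2}{2\sigma^2}.$$
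Let $q=1+(1-p)\alpha/\sigma^2$ and $\Lambda(p)=\frac1q\log\int e^{qU_p}d\pi$. By the LSI,
$$\Lambda'(p)\int e^{qU_p}d\pi=-\frac{\alpha}{\sigma^2q^2}\operatorname{Ent}_\pi(e^{qU_p})+\int e^{qU_p}\,\partial_pU_p\,d\pi\ge0.$$
Since $U_p\to Q\psi$ as $p\to0$, we get $\vartheta\log\int e^{Q\psi/\vartheta}d\pi\le\log\int e^\psi\,d(\pi Q)$. The variational formula for KL divergence then gives
$$\int\psi\,d(\rho Q)-\log\int e^\psi\,d(\pi Q)\le\vartheta H_\pi(\rho).$$
Taking the supremum over $\psi$ gives $H_{\pi Q}(\rho Q)\le\vartheta H_\pi(\rho)$.

**The backward step.** This step sends the law $F\cdot\pi Q$ to $(QF)\pi$. If $F$ is bounded and $\inf F>0$, then (2) and the LSI give
$$\operatorname{Ent}_{\pi Q}(F)=\operatorname{Ent}_\pi(QF)+\int\operatorname{Ent}_{Q_x}(F)\,\pi(dx)\ge\Big(1+\frac\alpha{\sigma^2}\Big)\operatorname{Ent}_\pi(QF).$$
Truncation and lower semicontinuity of entropy extend this to all densities $F$. ∎

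### B.4 The Rate and Its Optimality

Apply Lemma 7 to $Q_x=\mathbb P_x|_{\mathcal F_\infty}$. With Proposition 6 and Theorem 3, this proves the bound in Theorem 5.

Suppose the bound holds on hyperbolic space with $c'$ in place of $d/h$. Take $k=1$ and $\rho_0=(1+\delta g)\pi$, with $g$ bounded and centered, and let $\delta\to0$. It follows that $T_\infty$ has norm at most $(1+c'\alpha/h)^{-1}$ on centered functions in $L^2(\pi)$. Hence every $\lambda$ in (4) satisfies
$$\lambda\le(1+c'\alpha/h)^{-1}.$$

First take $\pi\propto\exp(-(\alpha+h)\operatorname{dist}(o,\cdot)^2/2)$, which satisfies $\alpha$-LSI by the Bakry-Émery criterion. Take $F=\xi_1$. By symmetry, $\mathbb EF=0$ and $\mathbb EF^2=1/d$. As $\alpha\to\infty$, Laplace's method gives $\alpha\|u\|_2^2\to|\nabla u(o)|^2=h^2/d^2$. So $\alpha\lambda\to h^2/d$, which forces $c'\le d/h$.

Next fix $\alpha$. In the upper half-space model, let $\pi$ be the law of the point $(0,e^X)$, where $X\sim\mathcal N(0,1/\alpha)$. This Gaussian on a geodesic satisfies $\alpha$-LSI. From $(0,1)$, the exit point $\xi\in\mathbb R^h$ has density proportional to $(1+|\xi|^2)^{-h}$. By dilation, $F=\log|\xi|$ equals $X+N$, with $N$ as in B.2 and independent of $X$. Thus $\lambda=(1+\alpha\operatorname{Var}N)^{-1}$ and $c'\le h\operatorname{Var}N$.

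The variable $2N$ is the logit of a $\operatorname{Beta}(h/2,h/2)$ variable. So $\operatorname{Var}N=\frac12\psi_1(h/2)$, where $\psi_1$ is the trigamma function. The inequality $\psi_1(s)\le\frac1s+\frac1{2s^2}+\frac1{6s^3}$ gives $c'\le\frac dh+\frac2{3h^2}$. ∎

## Appendix C. Proof of Proposition 10

Set
$$a=18\alpha\ell^2,\qquad n=\Big\lfloor\min\Big\{\frac\beta{2a},\sqrt{\frac L{8a}}\Big\}\Big\rfloor .$$
If $n=0$, the claim is trivial for small $c$. So assume $n\ge1$, which implies $a\le1$. It suffices to prove $k+1\ge c(A,\beta)\,n$.

### C.1 The Targets

Let $x_0=o,x_1,\dots,x_n$ be a geodesic random walk with step $\ell$. Define a path $\gamma:[-n,n]\to M$ as follows. It equals $o$ on $I_0=[-n,0]$. On $I_j=(j-1,j]$, it traverses the $j$-th segment at speed $2\ell$ and then rests at $x_j$ during $[j-\frac12,j]$.

Let $\mu$ have density proportional to $e^{-a(n-s)^2/2}$ on $[-n,n]$. Its log-density is increasing, with slope at most $2an\le\beta$. Let $\zeta\in\mathbb R^d$ have density proportional to $\exp(-1/(1-|\zeta|^2/r^2))$ on the ball of radius $r$. Let $\tau_x$ be the law of $\exp_x\zeta$, in any orthonormal frame at $x$. Define
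$$\pi=\sum_{j=0}^n\pi_j,\qquad\pi_j=\int_{I_j}\tau_{\gamma(s)}\,\mu(ds),\qquad\rho_0=\tau_o .$$
The density of $\pi$ is smooth and compactly supported. For $j\ge1$, the piece $\pi_j$ depends only on $x_{j-1},x_j$ and is supported in $V_j$. Since $\mu(I_0)\ge\frac12e^{-2an^2}\ge\frac12e^{-L/4}\ge e^{-L}$, we have $\rho_0\le e^L\pi$.

By strong log-concavity, $\mu$ satisfies $a$-LSI and the law of $\zeta$ satisfies $(2/r^2)$-LSI. Use a parallel frame along $\gamma$. Then $\pi$ is the image of the product of these laws under $(s,\zeta)\mapsto\exp_{\gamma(s)}\zeta$. By Jacobi field comparison, this map has Lipschitz constant at most $2\ell\cosh r\le4\ell$ in $s$, and at most $\sinh(r)/r\le2$ in $\zeta$. Tensorization gives
$$\operatorname{Ent}_\pi(g)\le\Big(\frac{8\ell^2}{a}+r^2\Big)\int\frac{|\nabla g|^2}{g}\,d\pi\le\frac{9\ell^2}{a}\int\frac{|\nabla g|^2}{g}\,d\pi .$$
So $\pi$ satisfies $\alpha$-LSI for every realization of the walk.

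### C.2 A Single Query

For an RHK query $(y,\eta)$, put $W_j=\int\nu(\eta,z,y)\,\pi_j(dz)$. We realize the oracle with fresh independent standard exponential variables $E_0,\dots,E_n$. It selects the $j$ minimizing $E_j/W_j$, which has probability proportional to $W_j$. It then uses a fresh random seed to sample from $\nu(\eta,z,y)\pi_j(dz)/W_j$.

For $j>J$, call piece $j$ *active over $J$* if

- $E_j/W_j\le E_J/W_J$, in the case of an RHK query;
- $y\in V_j$, in the case of a local query.

Fix $x_0,\dots,x_J$ and a query, and let the rest of the walk be random. We claim that for $1\le m\le n-J$,
$$\mathbb P(\text{piece }J+m\text{ is active over }J)\le(A+4)e^{-\beta m}.\tag{8}$$

Apply (3) to the walk started at $x_J$. It fails with probability at most $Ae^{-\beta m}$. Suppose that it holds.

For an RHK query, the rest at $x_J$ gives
$$\frac{W_{J+m}}{W_J}\le\frac{\mu(I_{J+m})}{\mu([J-\frac12,J])}\,e^{-2\beta m}\le2e^{\beta(m+1/2)}e^{-2\beta m}\le4e^{-\beta m}.$$
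Given the walk, the piece is active with probability $W_{J+m}/(W_J+W_{J+m})$, which is at most this ratio.

For a local query, use (3) with $\eta=1$. Homogeneity and Cauchy-Schwarz give $\nu(1,x_J,y)\le\nu(1,y,y)$, so (3) rules out $y\in V_{J+m}$. This proves (8).

### C.3 Adaptive Queries

An RHK answer depends on the whole walk through the normalizing constant. We therefore cannot condition on earlier answers and treat the remaining walk as fresh. We sum over all possible patterns of progress instead.

We may assume that exactly $k$ queries are made, and we treat the output as a local query number $k+1$. Put $J_0=0$. Let $J_i$ be the largest index that is active over $J_{i-1}$ at query $i$, or $J_{i-1}$ if there is none. The answer to query $i$ is unchanged if all pieces after $J_i$ are deleted.

Fix integers $0=n_0\le n_1\le\dots\le n_{k+1}\le n$. Consider a modified run, with the same randomness, in which query $i$ is answered using only pieces $0,\dots,n_i$. On the event that $J_i=n_i$ for all $i$, the two runs coincide, by induction on $i$.

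Let $\mathcal G_i$ be generated by the algorithm's randomness, the oracle's randomness for the first $i$ queries, and $x_0,\dots,x_{n_i}$. In the modified run, query $i$ is $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the walk after $x_{n_{i-1}}$ is a geodesic random walk. The event
$$\{n_i=n_{i-1},\text{ or piece }n_i\text{ is active over }n_{i-1}\text{ at query }i\text{ of the modified run}\}$$
belongs to $\mathcal G_i$. By (8), its conditional probability given $\mathcal G_{i-1}$ is at most $(A+4)e^{-\beta(n_i-n_{i-1})}$. Therefore
$$\mathbb P(J_i=n_i\text{ for all }i)\le(A+4)^{k+1}e^{-\beta n_{k+1}}.$$
Summing over the increments $n_i-n_{i-1}$ gives
$$\mathbb P(J_{k+1}>n/2)\le C^{k+1}e^{-\beta n/4},\qquad C=\frac{A+4}{1-e^{-\beta/2}}.\tag{9}$$

Let $V=\bigcup_{j>n/2}V_j$. Since $\mu$ has increasing density, $\pi(V)\ge\mu((n/2,n])\ge1/4$. An algorithm with error at most $1/5$ thus outputs a point of $V$ with probability at least $1/20$, for every walk. Such an output forces $J_{k+1}>n/2$. By (9),
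$$\beta n/4\le(k+1)\log(20C).\qquad∎$$

**Positive densities.** Build the family for $2\alpha$, and replace $\pi$ and $\rho_0$ by $\pi P_t$ and $\rho_0P_t$. For small $t$, these targets satisfy $\alpha$-LSI (Guan et al., 2025, Appendix G.2). They are also within $1/30$ of $\pi$ in total variation, uniformly over the family, because each $\pi$ is a mixture of isometric copies of $\tau_o$. An RHK query $(y,\eta)$ for $\pi P_t$ can be simulated by the query $(y,\eta+t)$ for $\pi$, followed by a draw at time $t$ from the Brownian bridge to $y$. This proves the remark in Section 5.

## Appendix D. Proofs of Proposition 11 and Theorem 8

### D.1 Hyperbolic Space

Write $\nu(t,s)$ for the heat kernel at distance $s$. We use the spherical function
$$\varphi(s)=\mathbb E\,(\cosh s-\theta_1\sinh s)^{-h/2},$$
where $\theta$ is uniform on $S^{d-1}$. Put $\varphi_y=\varphi(\operatorname{dist}(\cdot,y))$. Then $\Delta\varphi_y=-\frac{h^2}4\varphi_y$, and the mean of $\varphi_y$ over the sphere of radius $\ell$ about $x$ is $\varphi(\ell)\varphi_y(x)$ (Helgason, 1984, Chapter IV).

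**Lemma 14.** *We have*
$$\frac h8\tanh s\le-\frac{\varphi'(s)}{\varphi(s)}\le\frac h2\tanh s.\tag{10}$$
*Moreover, for every $t>0$, the ratio $\nu(t,s)/\varphi(s)$ is nonincreasing in $s$.*

**Proof.** The function $\varphi(s)\cosh^{h/2}s=\mathbb E(1-\theta_1\tanh s)^{-h/2}$ is nondecreasing, by convexity and the symmetry of $\theta_1$. This is the upper bound.

The eigenvalue equation gives $-\varphi'(s)\sinh^hs=\frac{h^2}4\int_0^s\varphi\sinh^h$. So $\varphi$ is strictly decreasing, and
$$-\varphi'(s)\sinh^hs\ge\frac{h^2}4\,\varphi(s)\,\frac{\sinh^{h+1}s}{(h+1)\cosh s}.$$
The lower bound follows because $h+1\le2h$.

For the last claim, consider the diffusion with generator $\frac12\Delta+\nabla\log\varphi_y$, started at $y$. Its drift is bounded, and its density at time $t$ is $e^{h^2t/8}\nu(t,y,\cdot)\varphi_y$. Its distance $R_t$ from $y$ is a diffusion on $[0,\infty)$ started at the lowest point.

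A copy of this diffusion started at $0$ can be kept below a copy started with the law of $R_{t'}$, by merging them when they meet. Hence $\mathbb P(R_t\le s)$ is nonincreasing in $t$. By Green's identity,
$$0\ge\frac{d}{dt}\Big[e^{h^2t/8}\int_0^s\nu\varphi\sinh^h\Big]=\frac12e^{h^2t/8}\sinh^hs\,\big(\varphi\,\partial_s\nu-\nu\varphi'\big)(s).\qquad∎$$

Now take $\ell=h^{-1/2}$ and $r=1/h$. Since $\log\cosh s\ge\frac25s^2$ on $[0,1]$, the lower bound in (10) gives $\varphi(\ell)\le e^{-1/20}$. The mean value property then gives
$$\mathbb E\varphi_y(x_j)\le e^{-j/20}\varphi_y(x_0).$$

Along a unit-speed geodesic, the function $z=\cosh\operatorname{dist}(\cdot,y)$ solves $z''=z$. On a segment of length $\ell$, one endpoint therefore has $z\le\cosh(\ell/2)\min z$. By (10), the maximum of $\varphi_y$ on the segment exceeds its larger endpoint value by a factor of at most $\cosh^{h/2}(\ell/2)\le e^{1/16}$. Also by (10), moving a distance $r$ changes $\varphi_y$ by a factor of at most $e^{1/2}$. Therefore
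$$\mathbb E\,\frac{\sup_{V_j}\varphi_y}{\inf_{B(x_0,r)}\varphi_y}\le2e^{17/16}e^{-(j-1)/20}\le7e^{-j/20}.$$

By Markov's inequality, the ratio is at most $e^{-j/30}$ with probability at least $1-7e^{-j/60}$. On this event, every $z'\in V_j$ is farther from $y$ than every $z\in B(x_0,r)$, because $\varphi$ is decreasing. Lemma 14 then gives, for all $\eta$,
$$\frac{\nu(\eta,z',y)}{\nu(\eta,z,y)}\le\frac{\varphi_y(z')}{\varphi_y(z)}\le e^{-j/30}.$$
This is (3) with $A=7$ and $\beta=1/60$. ∎

### D.2 Symmetric Spaces of Noncompact Type

In this subsection, constants depend only on $M$. Let $v(z)$ be the vector-valued distance from $y$ to $z$, which lies in the closed Weyl chamber. Let $e_1,\dots,e_p$ be the unit vectors spanning the edges of the chamber. Let $\varrho\ne0$ be the half-sum of the positive roots with multiplicity, which also lies in the chamber. We use two published results.

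1. **Heat kernel estimate** (Anker and Ostellari, 2003). Uniformly in $t>0$ and $z$, with $v=v(z)$,
$$\nu(2t,z,y)\asymp t^{-d/2}e^{-|\varrho|^2t-\langle\varrho,v\rangle-|v|^2/4t}\prod_\lambda(1+\langle\lambda,v\rangle)(1+t+\langle\lambda,v\rangle)^{\frac{m_\lambda+m_{2\lambda}}2-1}.$$
The product is over the indivisible positive roots, and $m_\lambda$ denotes multiplicity.

2. **Convexity theorem** (Kostant, 1973). The Iwasawa projection of $z$ based at $y$ lies in the convex hull of the Weyl orbit of $v(z)$. Consequently,
$$\langle e_i,v(z)\rangle=\max_{b\in\mathcal B_i}\,[b(z)-b(y)],$$
where $\mathcal B_i$ is the family of Busemann functions of rays of type $-e_i$. In particular, $\langle e_i,v(\cdot)\rangle$ is $1$-Lipschitz.

Choose $b_i\in\mathcal B_i$ attaining the maximum at $x_0$. Then
$$\langle e_i,v(x_j)-v(x_0)\rangle\ge b_i(x_j)-b_i(x_0).$$
The stabilizer of the endpoint of a ray acts transitively on $M$ and shifts its Busemann function by constants. So the increments of $b_i$ along the walk are independent and identically distributed in $[-1,1]$, with a law depending only on $i$. Their mean is positive, since $b_i$ is convex and has nonzero Hessian in noncompact type.

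Let $2\delta$ be the smallest of these means. By Hoeffding's inequality, with probability at least $1-pe^{-\delta^2j/2}$,
$$\langle e_i,v(z')-v(z)\rangle\ge\delta j-3\qquad\text{for all }i,\ z'\in V_j,\ z\in B(x_0,1).$$

Suppose this holds and $j\ge3/\delta$. Both $v(z')+v(z)$ and $\varrho$ are nonnegative combinations of the $e_i$. Hence
$$|v(z')|^2\ge|v(z)|^2,\qquad\langle\varrho,v(z')-v(z)\rangle\ge|\varrho|(\delta j-3).$$
Since $|v(z')-v(z)|\le Cj$, the product in the heat kernel estimate changes by a factor of at most $Cj^C$, uniformly in $t$. Thus, for every $\eta$,
$$\nu(\eta,z',y)\le Cj^Ce^{-|\varrho|\delta j}\,\nu(\eta,z,y).$$
This gives (3) for all large $j$, with $\beta=\min\{1,\delta^2/2,|\varrho|\delta/4\}$. Enlarging $A$ covers the remaining $j$. ∎

### D.3 Proof of Theorem 8

The ratio $K/\alpha$ is invariant under rescaling the metric. On hyperbolic space of curvature $-1$ we have $K=h=\ell^{-2}$, so Propositions 10 and 11 give a universal constant. On a symmetric space of noncompact type, rescale so that the sectional curvatures lie in $[-1,0]$, and apply the same two propositions.

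For a Euclidean factor, take the product of each target, and of $\rho_0$, with the Gaussian $\mathcal N(0,\alpha^{-1}I)$. The LSI tensorizes and the heat kernel factorizes. Each query to the product can therefore be simulated by one query to the original target. Projecting the output does not increase its total variation error, so the lower bound carries over. ∎
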